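# Penalty matrices that make the direct extension of ADMM convergent, and the smallest correction when none exists

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direct extension of the alternating direction method of multipliers (ADMM) to $m\ge3$ blocks can diverge, and it is usually repaired by correcting every sweep. We ask when a suitable penalty matrix makes the correction unnecessary. Suppose that the constraint matrix $A$ has full row rank and that its blocks have full column rank, with ranges $\mathcal R_i$. Let $V=\bigcap_{i<j}\sum_{h\ne i,j}\mathcal R_h$. If $V=\{0\}$, an explicit penalty matrix makes the unmodified method converge, in every fixed order of the blocks, on every convex problem with a KKT point. If $V\ne\{0\}$, then for every penalty matrix at least a quarter of the orders diverge on some strongly convex quadratic program. This converse requires a nondegeneracy condition on $A$. The condition holds for almost all matrices with at least $4m+6$ rows whose kernel and blocks have dimension at least two. Under the same condition we determine the least rank of a convergent linear correction for each penalty matrix. For three blocks, its minimum over all penalty matrices is $\dim(\mathcal R_1\cap\mathcal R_2\cap\mathcal R_3)$, and an explicit method with unit steps attains it.

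**Keywords:** alternating direction method, multi-block convex programming, penalty matrix, contraction method, correction step

## 1 Introduction

Consider the separable convex program

$$\min\Big\{\theta(x):=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ Ax:=\sum_{i=1}^mA_ix_i=b\Big\},\tag{1.1}$$

where $\theta_i:\mathbb R^{n_i}\to(-\infty,+\infty]$ is closed, proper and convex, $A_i\in\mathbb R^{l\times n_i}$, and $n=\sum_in_i$. Set constraints are included in the $\theta_i$. Throughout, each $A_i$ has full column rank and $A$ has full row rank. A *problem* means an instance of (1.1) with a KKT point, that is, a pair satisfying $A^T\lambda^*\in\partial\theta(x^*)$ and $Ax^*=b$.

Given a positive definite penalty matrix $H$ and $w^k=(x^k,\lambda^k)$, the *ADM step* computes $\tilde w^k=(\tilde x^k,\tilde\lambda^k)$ by

$$\begin{cases}\tilde x_i^k=\operatorname*{argmin}\limits_{x_i}\Big\{\theta_i(x_i)-(\lambda^k)^TA_ix_i+\frac12\Big\|\sum\limits_{j<i}A_j\tilde x_j^k+A_ix_i+\sum\limits_{j>i}A_jx_j^k-b\Big\|_H^2\Big\},\quad i=1,\dots,m,\\[2mm] \tilde\lambda^k=\lambda^k-H(A\tilde x^k-b).\end{cases}\tag{1.2}$$

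The *direct extension* of ADMM takes $w^{k+1}=\tilde w^k$. For $m=2$ it is the classical method [3].

He, Tao, Xu and Yuan [5] obtained convergence for all $m$ by treating (1.2) as a predictor and adding a contraction step. They allowed an arbitrary $H$, and they suggested that the direct extension fails because a block triangular matrix in their analysis is not symmetric. Chen, He, Ye and Yuan [2] later gave a divergent example, and Xu and Wang [11] gave one in which all three matrices are $I_2$.

Most positive results either restrict the objective [8, 9] or change the iteration [1, 6, 7, 12]. Results that do neither impose a visible structure on $A$. Examples are the orthogonality of two of the three blocks [2] and the edge constraints of a graph [10]. These results use a scalar penalty. We use the freedom in $H$ left by [5] to ask two questions. For which $A$ does some $H$ make the direct extension converge for all convex objectives? When no such $H$ exists, how much correction is unavoidable?

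To make the second question precise, consider the *linear corrections*

$$w^{k+1}=w^k-\alpha_k\mathcal K(w^k-\tilde w^k),\qquad \mathcal K=\begin{pmatrix}K_{11}&K_{12}\\K_{21}&K_{22}\end{pmatrix},\qquad\alpha_k\ge0,\tag{1.3}$$

where $\mathcal K$ is fixed and partitioned according to $(x,\lambda)$. They include the methods of [5, 6, 7], up to the update of $x_1$, which (1.2) never reads. The *rank* of the correction is

$$\rho(\mathcal K)=\min_{c\in\mathbb R}\operatorname{rank}[K_{11}-cI,\ K_{12}].$$

It counts the directions in which $x^{k+1}$ may leave the line through $x^k$ and $\tilde x^k$. Rank zero covers the direct extension, dual step sizes, relaxation, and any linear modification of the multiplier update.

Let $\mathcal R_i=\operatorname{range}A_i$ and $N=\ker A$, and define

$$V=\bigcap_{i<j}\ \sum_{h\ne i,j}\mathcal R_h.\tag{1.4}$$

We prove the following results.

1. If $V=\{0\}$, an explicit $H$ makes the direct extension converge on every problem, in every fixed order. If $V\neq\{0\}$, then for every $H$ at least a quarter of the orders admit no correction of rank zero that converges on all problems (Theorems 3.1 and 3.3).
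2. For $m=3$, the least rank over all penalty matrices is $\dim V$, and it is attained with unit steps (Theorems 2.2 and 3.4).
3. For given $H$ and order, the least rank is half the rank of the skew part of the triangular matrix of [5], restricted to $N$ (Theorem 3.5). The method attaining this rank uses damped steps.

The convergence statements need no further assumption. The impossibility statements require $A$ to be *nondegenerate* (Definition 3.1), which holds for almost every $A$ with $l\ge4m+6$, $n\ge l+2$ and $2\le n_i\le l$. For almost all three-block matrices of these sizes there is a sharp threshold: scalar penalties fail, and a suitable matrix penalty exists exactly when $n\le2l$.

Section 2 treats three blocks, and Section 3 treats the general case and the lower bounds. Section 4 discusses the hypotheses and some consequences, and Section 5 concludes.

## 2 The case of three blocks

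For $m=3$, (1.4) becomes $V=\mathcal R_1\cap\mathcal R_2\cap\mathcal R_3$.

### 2.1 Algorithm

Let $\Pi_i$ and $\Pi_V$ be the orthogonal projectors onto $\mathcal R_i$ and $V$, and let $A_i^\dagger=(A_i^TA_i)^{-1}A_i^T$. For any $\beta>0$, set

$$H=\beta\,(3I-\Pi_1-\Pi_2-\Pi_3+\Pi_V).\tag{2.1}$$

This matrix is positive definite, since $y^THy=0$ forces both $y\in V$ and $y\perp V$. We write $e^k=x^k-\tilde x^k$ and $r^k=A\tilde x^k-b$.

**The $k$-th iteration.**

**Step 1 (ADM step).** Compute $\tilde w^k$ by (1.2), with $H$ given by (2.1).

**Step 2 (correction along $V$).** With $\delta^k=\Pi_V(A_2e_2^k+3A_3e_3^k)$, set

$$x_1^{k+1}=\tilde x_1^k,\qquad x_2^{k+1}=\tilde x_2^k+\tfrac14A_2^\dagger\delta^k,\qquad x_3^{k+1}=\tilde x_3^k+\tfrac18A_3^\dagger\delta^k,\qquad\lambda^{k+1}=\tilde\lambda^k.\tag{2.2}$$

**Remark 2.1.** The correction has rank at most $\dim V$. If $V=\{0\}$, the method is the direct extension itself.

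**Remark 2.2.** A penalty matrix can produce the orthogonality required in [2] only when two of the ranges intersect trivially. Here every two of them may intersect.

### 2.2 The variational characterization

The first two formulas below hold for every $m$ and $H$. Let $U$ be the block matrix with $U_{ij}=A_i^THA_j$ for $i<j$ and zero blocks elsewhere. The subproblems in (1.2) are strongly convex, so the ADM step is characterized by its multiplier formula together with

$$p^k:=A^T\tilde\lambda^k-Ue^k\in\partial\theta(\tilde x^k).\tag{2.3}$$

For any KKT point, convexity gives

$$0\le\Delta_k:=\theta(\tilde x^k)-\theta(x^*)-(\lambda^*)^Tr^k\le(\tilde\lambda^k-\lambda^*)^Tr^k-(\tilde x^k-x^*)^TUe^k.\tag{2.4}$$

The matrix (2.1) has the form

$$H=F_0F_0^T+\sum_{i<j}F_{ij}F_{ij}^T,\qquad F_{ij}^TA_h=0\quad\text{for }h\notin\{i,j\},\tag{2.5}$$

with $F_0=\sqrt\beta\,\Pi_V$ and $F_{ij}=\sqrt\beta(I-\Pi_h)$, where $h$ is the third index.

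Let $s$ range over $0$ and the pairs $i<j$. Since $H\succ0$, we can write $\lambda^0=\sum_sF_s\mu_s^0$ and $\lambda^*=\sum_sF_s\mu_s^*$. Define $\mu_s^{k+1}=\mu_s^k-F_s^Tr^k$. Then $\lambda^k=\sum_sF_s\mu_s^k$ for all $k$.

### 2.3 Contractive properties

Put

$$c_{ij}^k=F_{ij}^TA_j(x_j^k-x_j^*),\qquad u_i^k=F_0^TA_i(x_i^k-x_i^*),\qquad u^k=(u_2^k,u_3^k).$$

A tilde on these quantities means that $x^k$ is replaced by $\tilde x^k$. The matrices

$$L=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad K_0=\frac18\begin{pmatrix}6&-6\\-1&5\end{pmatrix},\qquad G_0=\frac13\begin{pmatrix}5&6\\6&12\end{pmatrix}\succ0$$

act blockwise on $u^k$ and satisfy $G_0K_0=L$. Define

$$\Phi_k=\|\mu^k-\mu^*\|^2+\sum_{i<j}\|c_{ij}^k\|^2+\|u^k\|_{G_0}^2,$$

$$\varphi_k=\sum_{i<j}\|F_{ij}^T(r^k+A_je_j^k)\|^2+\|F_0^T(r^k+A_2e_2^k+A_3e_3^k)\|^2+\tfrac14\|u^k-\tilde u^k\|^2.$$

The proof below sums a two-block estimate over the pairs, as Wei and Ozdaglar [10] do over the edges of a graph. The part in $V$ is handled by a symmetrizing metric, as in [5, 7].

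**Theorem 2.1.** *The iterates of (1.2), (2.1), (2.2) satisfy $\Phi_{k+1}\le\Phi_k-\varphi_k-2\Delta_k$.*

**Proof.** We omit $k$ and mark the next iterate by $+$. By (2.5), the right side of (2.4) is a sum of one term for each index $s$. For $\nu_s=F_s^Tr=\mu_s-\mu_s^+$ we have

$$2\nu_s^T(\mu_s^+-\mu_s^*)=\|\mu_s-\mu_s^*\|^2-\|\mu_s^+-\mu_s^*\|^2-\|\nu_s\|^2.\tag{2.6}$$

First let $s=(i,j)$ and $c=c_{ij}$. Then $F_{ij}^TA_i(\tilde x_i-x_i^*)=\nu_s-\tilde c$. Also $c^+=\tilde c$, because $F_{ij}^T\delta=0$. Twice the term for $s$ is (2.6) plus

$$-2(\nu_s-\tilde c)^T(c-\tilde c)=\|c\|^2-\|c^+\|^2-\|c-\tilde c\|^2-2\nu_s^T(c-\tilde c).$$

Together these equal the decrease of $\|\mu_s-\mu_s^*\|^2+\|c\|^2$, minus $\|\nu_s+c-\tilde c\|^2$.

Now let $s=0$ and $d=(d_2,d_3)=u-\tilde u$. Here $\tilde u_1=\nu_0-\tilde u_2-\tilde u_3$, and (2.2) gives $u^+=u-K_0d$. Twice the term for $s$ is (2.6) plus

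$$-2\tilde u_1^T(d_2+d_3)-2\tilde u_2^Td_3=-2\nu_0^T(d_2+d_3)+2\tilde u^TLd.$$

Since $G_0K_0=L$,

$$2\tilde u^TLd=\|u\|_{G_0}^2-\|u^+\|_{G_0}^2-d^T(L+L^T-K_0^TL)d,$$

and

$$L+L^T-K_0^TL=\begin{pmatrix}1&1\\1&1\end{pmatrix}+\frac18\begin{pmatrix}3&1\\1&3\end{pmatrix}.$$

Twice this term is therefore at most the decrease of $\|\mu_0-\mu_0^*\|^2+\|u\|_{G_0}^2$, minus $\|\nu_0+d_2+d_3\|^2+\frac14\|d\|^2$. Summing over $s$ proves the theorem. □

### 2.4 Convergence

**Theorem 2.2.** *For every three-block problem and every starting point, the sequence $\{w^k\}$ generated by (1.2), (2.1), (2.2) converges to a KKT point. The averages $\bar x^t=\frac1t\sum_{k<t}\tilde x^k$ satisfy*

$$\|A\bar x^t-b\|_H\le\frac{2\sqrt{\Phi_0}}t,\qquad0\le\theta(\bar x^t)-\theta(x^*)-(\lambda^*)^T(A\bar x^t-b)\le\frac{\Phi_0}{2t}.\tag{2.7}$$

**Proof.** By Theorem 2.1, $\Phi_k$ is bounded and $\varphi_k\to0$. Hence $F_0^TA_2e_2^k$, $F_0^TA_3e_3^k$, $F_0^Tr^k$ and $x^{k+1}-\tilde x^k$ tend to zero.

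The vectors $\nu_s^k$, $\tilde c_{ij}^k$ and $\tilde u^k$ are bounded. Each $F_s^TA_i(\tilde x_i^k-x_i^*)$ is zero or a fixed linear combination of these vectors. Since $A_i^THA_i\succ0$, the sequences $\tilde x^k$ and $e^k$ are bounded.

We show by descending induction on $j$ that $F_{ij}^TA_je_j^k\to0$ for all $i<j$. Suppose this holds for all second indices larger than $j$. Then $(Ue^k)_j\to0$. Since $\varphi_k\to0$, also $F_{jh}^Tr^k\to0$ for $h>j$. Thus

$$p_j^k-p_j^{k-1}=-A_j^THr^k+o(1)=\sum_{i<j}A_j^TF_{ij}F_{ij}^TA_je_j^k+o(1).$$

Moreover $\tilde x_j^k-\tilde x_j^{k-1}=-e_j^k+o(1)$. Monotonicity of $\partial\theta_j$ yields

$$0\le-\sum_{i<j}\|F_{ij}^TA_je_j^k\|^2+o(1),$$

which completes the induction.

It follows that $Ue^k\to0$ and $r^k\to0$. By (2.3) and the closedness of $\partial\theta$, every cluster point of $(\tilde x^k,\mu^{k+1})$ gives a KKT point. Use one of them as $(x^*,\mu^*)$. Then $\Phi_k$ tends to zero along a subsequence, and hence along the whole sequence. So $\lambda^k\to\lambda^*$ and all the vectors $\nu_s^k,\tilde c_{ij}^k,\tilde u^k$ tend to zero. The argument used for boundedness now gives $\tilde x^k\to x^*$, and therefore $x^k\to x^*$.

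For (2.7), use $tH(A\bar x^t-b)=\lambda^0-\lambda^t$ and $\|\lambda^0-\lambda^t\|_{H^{-1}}\le\|\mu^0-\mu^t\|$ for the first bound. For the second, use $\sum_k\Delta_k\le\Phi_0/2$ and convexity. □

## 3 The general case

### 3.1 Algorithm and convergence

Let $\Pi_{ij}$ be the orthogonal projector onto $\big(\sum_{h\ne i,j}\mathcal R_h\big)^\perp$. Vectors in this subspace give the combinations of constraint rows that involve only blocks $i$ and $j$. The matrix

$$H=\beta\sum_{i<j}\Pi_{ij}\tag{3.1}$$

has kernel $V$. Thus $V=\{0\}$ means that the constraints are equivalent to a system in which each equation involves at most two blocks.

**Theorem 3.1.** *Suppose $V=\{0\}$, and let $H$ be given by (3.1) with any $\beta>0$. In every fixed order of the blocks, the direct extension converges to a KKT point on every problem and from every starting point. The bounds (2.7) hold.*

**Proof.** Both $V$ and $H$ are independent of the order, and (2.5) holds with $F_{ij}=\sqrt\beta\,\Pi_{ij}$ and $F_0=0$. The proofs of Theorems 2.1 and 2.2 use $m=3$ only for the terms containing $F_0$. They apply with these terms deleted. □

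### 3.2 Symmetry is necessary

Let $M=A^THA-U$. This is the block lower triangular matrix with $M_{ij}=A_i^THA_j$ for $j\le i$. For $\xi\in N$ we have $\xi^TM=-\xi^TU$. The first block column of $M$ contributes nothing to $\xi^TM$, so on $N$ we recover the bilinear form of the primal part of the matrix $M$ in [5]. Define the integer

$$g=\tfrac12\operatorname{rank}\big(B^T(M-M^T)B\big),\tag{3.2}$$

where the columns of $B$ form an orthonormal basis of $N$. It depends on $A$, $H$ and the order.

**Definition 3.1.** A matrix $\Xi\in\mathbb R^{n\times q}$ with row blocks $\Xi_i$ is *regular* if $A\Xi=0$ and $[A_1\Xi_1,\dots,A_{m-1}\Xi_{m-1}]$ has full column rank. We call $A$ *nondegenerate* if $l\ge4m+6$ and a regular matrix with two columns exists.

Nondegeneracy depends on neither $H$ nor the order. Regularity is the nonvanishing of a polynomial. So when $A$ is nondegenerate, the regular matrices are dense in $N^q$ for $q=1,2$.

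**Definition 3.2.** The matrix $\mathcal K$ is *admissible* for $(A,H)$ if, for every problem with constraint matrix $A$ and every starting point, some sequence $\alpha_k\ge0$ makes (1.3) converge to a KKT point.

The steps may depend on the problem in any way. In particular, adaptive rules such as that of [5] are covered.

Replacing $(A,b,\lambda)$ by $(H^{1/2}A,H^{1/2}b,H^{-1/2}\lambda)$ reduces the analysis to $H=I$. This does not change $M$, $K_{11}$, $\rho(\mathcal K)$ or the upper left block of $\mathcal K^{-1}$. We take $H=I$ in the rest of this subsection, so that $w^k-\tilde w^k=(e^k,r^k)$.

Suppose that $\mathcal K$ is invertible, and let $S=\mathcal K^{-1}$ have blocks $S_{ij}$. For a regular $\Xi$ with $q$ columns, put

$$\mathcal Y(\Xi)=\{y\in\mathbb R^l:\ (A_i\Xi_i)^Ty=0\text{ for all }i,\quad(S_{21}\Xi)^Ty=0,\quad\Xi^TUS_{12}y=0\}.$$

This subspace has codimension at most $(m+1)q$. Let $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. For a $2\times2$ matrix $X$, let $\operatorname{sk}X=\frac12(X_{12}-X_{21})$.

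The next lemma prescribes a divergent trajectory and then fits an objective to it. This general approach to counterexamples is also used in [4].

**Lemma 3.1.** *Let $\Xi$ be regular with $q\in\{1,2\}$ columns, and let $Y\in\mathbb R^{l\times q}$ have columns in $\mathcal Y(\Xi)$. Put*

$$\mathsf A=\Xi^TMS_{11}\Xi,\qquad\mathsf B=Y^TS_{22}Y.$$

*Let $\Lambda=-1$ if $q=1$, and $\Lambda=-J-\delta I$ with $\delta>0$ if $q=2$. Suppose that $\Sigma=\mathsf A\Lambda+(\mathsf B\Lambda)^T$ is symmetric positive definite and, if $q=2$, that $\operatorname{sk}(\mathsf B\Lambda)\ne0$.*

*Then there are a strongly convex quadratic problem and a starting point for which (1.3) stays bounded away from the unique KKT point for all $\alpha_k\ge0$. For a constant positive step, the iterates are unbounded.*

**Proof.** Choose $F$ with $[A_1\Xi_1,\dots,A_{m-1}\Xi_{m-1}]^TF=I$. Introduce scalars $\varepsilon,t$ and a matrix $\Theta$ with $q\times q$ row blocks $\Theta_1,\dots,\Theta_{m-1}$. Set $Z=tY+\varepsilon F\Theta$. For small $|\varepsilon|$, the linear equation

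$$X=\Xi+\varepsilon A^T(AA^T)^{-1}[A,\ I]\,S\binom XZ\Lambda$$

has a unique solution, which is analytic in the parameters. Define

$$\binom ER=\varepsilon S\binom XZ\Lambda,\qquad\tilde X=X-E,\qquad P=A^T(Z-R)-UE,\qquad\Sigma_i=\tilde X_i^TP_i.$$

The equation for $X$ gives $A\tilde X=R$.

At $\varepsilon=0$ we have $\Sigma_i=t(A_i\Xi_i)^TY=0$. Hence $\Sigma_i/\varepsilon$ extends analytically to $\varepsilon=0$. For $i<m$, its value there is $\Theta_i+C_i(t)$, where $C_i(t)$ does not depend on $\Theta$. Furthermore,

$$\sum_i\Sigma_i=R^T(Z-R)-\tilde X^TUE.$$

By the definition of $\mathcal Y(\Xi)$, the value of $\sum_i\Sigma_i/\varepsilon$ at $\varepsilon=0$ is

$$t\Lambda^T(S_{21}\Xi+tS_{22}Y)^TY-\Xi^TU(S_{11}\Xi+tS_{12}Y)\Lambda=\mathsf A\Lambda+t^2(\mathsf B\Lambda)^T.$$

Consider the equations

$$\Sigma_i/\varepsilon=\Sigma/m\quad(i<m),\qquad\operatorname{sk}\Big(\sum_i\Sigma_i/\varepsilon\Big)=0,$$

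with unknowns $(\Theta,t)$. If $q=1$, omit the last equation and fix $t=1$. At $\varepsilon=0$, a solution is $t=1$, $\Theta_i=\Sigma/m-C_i(1)$. The Jacobian there is block triangular. Its diagonal blocks are the identity and, if $q=2$, the nonzero number $-2\operatorname{sk}(\mathsf B\Lambda)$.

The implicit function theorem gives a solution for small $\varepsilon>0$. The remaining matrix $\Sigma_m/\varepsilon$ is then symmetric and tends to $\Sigma/m$ as $\varepsilon\to0$. Fix $\varepsilon>0$ so small that all $\Sigma_i$ are positive definite.

Let $T_i$ be the sum of $P_i\Sigma_i^{-1}P_i^T$ and the orthogonal projector onto $(\operatorname{range}\tilde X_i)^\perp$. Then $T_i\tilde X_i=P_i$. Also $T_i\succ0$, since $T_iy=0$ forces $y=\tilde X_ic$ with $\Sigma_ic=0$.

Take $\theta_i(x_i)=\frac12x_i^TT_ix_i$ and $b=0$. The only KKT point is $0$. By (2.3), the ADM step maps $(Xc,Zc)$ to $(\tilde Xc,(Z-R)c)$ for every $c\in\mathbb R^q$. Starting from such a point, (1.3) therefore gives

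$$w^k=(Xc^k,Zc^k),\qquad c^{k+1}=(I-\alpha_k\varepsilon\Lambda)c^k.$$

Thus $\|c^{k+1}\|\ge\|c^k\|$, with a fixed growth factor greater than one for a constant positive step. Finally, $\binom XZ$ has full column rank, because $\tilde X$ has full column rank and is the image of the ADM step. Any $c^0\ne0$ proves the lemma. □

**Theorem 3.2.** *Let $A$ be nondegenerate. If $\mathcal K$ is admissible, then $\mathcal K$ and $K_{11}$ are invertible, the form $\xi^TMS_{11}\eta$ is symmetric on $N$, and*

$$\rho(\mathcal K)\ge g.$$

*If $\mathcal K$ and $K_{11}$ are invertible but this form is not symmetric, the conclusion of Lemma 3.1 holds.*

**Proof.** *Invertibility.* Suppose $\mathcal K(e,r)=0$ with $(e,r)\ne0$. Choose $\tilde x$ with $A\tilde x=r$, and take $b=0$ and

$$\theta(x)=-(A^Tr+Ue)^Tx+\tfrac12\|x-\tilde x\|^2.$$

By (2.3), the point $w^0=(\tilde x+e,0)$ satisfies $w^0-\tilde w^0=(e,r)$. It is stationary for (1.3). It is not a KKT point, since the ADM step fixes KKT points.

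If $K_{11}x^0=0$ with $x^0\ne0$, take $b=0$ and let every $\theta_i$ be the indicator of $\{0\}$. Then $x^k=x^0$ for all $k$. So admissibility requires both matrices to be invertible. In that case $S_{22}$ is invertible too, as $\det S_{22}=\det K_{11}/\det\mathcal K$.

*Symmetry.* Suppose that the form is not symmetric. We show that Lemma 3.1 applies.

If $\xi^TMS_{11}\xi<0$ for some $\xi\in N$, we may choose $\xi$ regular and apply the lemma with $Y=0$. So assume that this quadratic form is nonnegative.

Choose a regular $\Xi$ with two columns such that $\mathsf A$ is not symmetric. If $y^TS_{22}y<0$ for some $y\in\mathcal Y(\Xi)$, apply the lemma to the first column of $\Xi$ and a large multiple of $y$. So assume that this quadratic form is nonnegative as well.

The restriction of the bilinear form $S_{22}$ to $\mathcal Y(\Xi)$ has rank at least $l-2(2m+2)\ge2$. We can therefore choose $Y$ so that $\mathsf B$ is either nonsymmetric or positive definite. Exchanging columns if necessary, write

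$$\mathsf A=C_1+\omega_1J,\qquad\mathsf B=C_2+\omega_2J,\qquad C_1,C_2\succeq0,\quad\omega_1>0,\quad\omega_2\ge0,$$

with $C_2\succ0$ if $\omega_2=0$.

A change of columns with determinant one preserves $\omega_i$. It can make $C_i$ a multiple of $I$ if $C_i\succ0$, and arbitrarily small otherwise. After such changes in $\Xi$ and $Y$, the symmetric part of $-\mathsf AJ=\omega_1I-C_1J$ is positive definite. The symmetric part of $-\mathsf BJ$ is positive definite if $\omega_2>0$, and zero if $\omega_2=0$.

For $\Lambda=-J-\delta I$, we compute

$$\operatorname{sk}(\mathsf A\Lambda)=-\kappa_1,\qquad\operatorname{sk}(\mathsf B\Lambda)=-\kappa_2,\qquad\kappa_i=\tfrac12\operatorname{tr}C_i+\delta\omega_i>0.$$

Replace $Y$ by $\sqrt{\kappa_1/\kappa_2}\,Y$. Then $\Sigma$ is symmetric. We check that it is positive definite for small $\delta$. If $\omega_2>0$, both summands have positive definite symmetric parts. If $\omega_2=0$, the ratio $\kappa_1/\kappa_2$ stays bounded as $\delta\to0$, so the symmetric part of the second summand tends to zero. Lemma 3.1 now applies.

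*Rank.* The identity $K_{11}S_{11}+K_{12}S_{21}=I$ shows that $I-cS_{11}$ has rank at most $\rho(\mathcal K)$ for a minimizing $c$. On $N$, the form $M$ is thus the sum of the symmetric form $cMS_{11}$ and a form of rank at most $\rho(\mathcal K)$. Its skew part has rank at most $2\rho(\mathcal K)$. □

**Remark 3.1.** Adding terms $\frac12\|x_i-x_i^k\|_{D_i}^2$, with $D_i\succeq0$, to (1.2) subtracts a symmetric matrix from $U$ and adds it to $M$. This changes neither $g$ nor the proof. Fixed proximal terms therefore cannot reduce the required rank.

### 3.3 Existence of a penalty matrix

We now show that no choice of $H$ can make $M$ symmetric on $N$ in all orders unless $V=\{0\}$.

**Lemma 3.2.** *If $V\ne\{0\}$, then for every $H\succ0$, at least $m!/4$ orders have $g>0$.*

**Proof.** For $i\ne j$, define $s_{ij}(\xi,\eta)=\xi_i^TA_i^THA_j\eta_j$ on $N$. We first show that some $s_{ij}$ is not symmetric.

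Suppose that all are symmetric, and let $Ax\in V$. By (1.4), for each pair $i\neq j$ there is $\xi^{ij}\in N$ that agrees with $x$ in blocks $i$ and $j$. Fix $i$ and choose $\xi\in N$ with $\xi_i=x_i$. For every $j\ne i$,

$$x_i^TA_i^THA_j\xi_j=s_{ij}(\xi^{ij},\xi)=s_{ij}(\xi,\xi^{ij})=x_i^TA_i^THA_jx_j.$$

The first and last expressions also agree for $j=i$. Summing over $j$ gives $x_i^TA_i^THAx=x_i^TA_i^THA\xi=0$. Summing over $i$ gives $\|Ax\|_H^2=0$. Since $A$ is onto, this implies $V=\{0\}$, a contradiction.

Hence there are $\xi,\eta\in N$ for which the numbers $\omega_{ij}=s_{ij}(\xi,\eta)-s_{ij}(\eta,\xi)=-\omega_{ji}$ are not all zero. For any order,

$$\xi^T(M-M^T)\eta=\sum_{i\text{ after }j}\omega_{ij}.\tag{3.3}$$

Choose a uniformly random order and independent fair bits $z_1,\dots,z_m$. Move the blocks with $z_i=1$ to the front, keeping the relative order within each of the two groups. This is an inverse riffle shuffle, and the resulting order is again uniform.

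A pair with $i$ initially after $j$ contributes $\omega_{ij}\big(1-2z_i(1-z_j)\big)$ to (3.3). Fix a pair with $\omega_{ij}\ne0$, the initial order, and all bits except $z_i,z_j$. Then (3.3) is a multilinear polynomial in $(z_i,z_j)$ with a nonzero coefficient of $z_iz_j$. It cannot vanish at all four points of $\{0,1\}^2$. So it is nonzero with probability at least $1/4$. □

**Theorem 3.3.** *Let $A$ be nondegenerate. A penalty matrix for which the direct extension converges on every problem, from every starting point and in every fixed order, exists if and only if $V=\{0\}$.*

*If $V\ne\{0\}$, then for every $H\succ0$ at least a quarter of the orders have no admissible correction of rank zero. In each of these orders and for every $\tau>0$, the direct extension with multiplier update $\lambda^{k+1}=\lambda^k-\tau Hr^k$ has unbounded iterates on some strongly convex quadratic problem.*

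**Proof.** Sufficiency is Theorem 3.1. The remaining claims follow from Lemma 3.2 and Theorem 3.2. For the last claim take $\mathcal K=\operatorname{diag}(I,\tau I)$, for which $S_{11}=I$. □

For three blocks the order plays no role, and the method of Section 2 is optimal.

**Theorem 3.4.** *Let $m=3$ and let $A$ be nondegenerate. In each order, the minimum of $\rho(\mathcal K)$ over all $H\succ0$ and all admissible $\mathcal K$ equals $\dim(\mathcal R_1\cap\mathcal R_2\cap\mathcal R_3)$. It is attained by (2.1)–(2.2).*

**Proof.** Restrict $M$ to those $\xi\in N$ for which all $v_i=A_i\xi_i$ lie in $V$. This subspace is parametrized by $(v_2,v_3)\in V\times V$. On it,

$$\xi^T(M-M^T)\xi'=v_3^THv_2'-v_2^THv_3'.$$

This form has rank $2\dim V$, so $g\ge\dim V$ for every $H$. Apply Theorems 3.2 and 2.2. □

### 3.4 The smallest correction for a given penalty matrix

The lower bound of Theorem 3.2 is attained for every $m$. The proof combines a contraction estimate in the manner of [5] with descent of the augmented Lagrangian under a small dual step, as used by Hong and Luo [8]. It needs no error bound.

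**Theorem 3.5.** *For every $A$, $H$ and order, there are a matrix $C$ of rank at most $g$ and constants $\alpha,\tau>0$, depending only on these data, such that*

$$x^{k+1}=x^k-\alpha(I+C)e^k,\qquad\lambda^{k+1}=\lambda^k-\alpha\tau Hr^k\tag{3.4}$$

*converges to a KKT point on every problem and from every starting point. Hence, if $A$ is nondegenerate, the least rank of an admissible correction is exactly $g$.*

**Proof.** Take $H=I$. Let $D=\operatorname{diag}(A_i^TA_i)$ and $Q=B^TMB$. Since $Q+Q^T=B^TDB\succ0$, the matrix $Q^{-1}$ exists and has positive definite symmetric part.

*Construction.* The skew matrix $Q^{-T}-Q^{-1}$ is congruent to $Q-Q^T$, so it has rank $2g$. By the real canonical form it equals $Y_1Y_2^T-Y_2Y_1^T$, where $Y_1$ has $g$ orthonormal columns. For $\sigma>0$, set

$$\Theta=Y_1(Y_2+\sigma Y_1)^T,\qquad C=B\Theta B^TM,\qquad\Gamma=Q^{-1}+\Theta.$$

Then $\Gamma$ is symmetric, and $y^T\Gamma y\ge y^TQ^{-1}y-\frac1{4\sigma}\|Y_2^Ty\|^2$.

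Let $\Pi=BY_1Y_1^TB^T$ and $W=\sigma^{-1}\Pi+\sigma(I-\Pi)$. Since $WC=\sigma^{-1}C$,

$$\|(M-WC)e\|_{W^{-1}}^2=\sigma^{-1}\big(\|(I-\Pi)Me\|^2+\|Y_2^TB^TMe\|^2\big).$$

Fix $\sigma$ so large that $\Gamma\succ0$ and this expression is at most $\frac18\|e\|_D^2$ for all $e$. Then fix $\alpha\in(0,1]$ so small that

$$\tfrac\alpha2\|z+Ce\|_W^2\le\tfrac14\|z\|_W^2+\tfrac18\|e\|_D^2\qquad\text{for all }z,e.$$

We choose $\tau\le1$ at the end. The positive constants $c_1,c_2$ below depend on neither $\tau$ nor the problem.

*First estimate.* The matrix $P=Q^{-1}B^TM$ satisfies $PB=I$ and $P(I+C)=\Gamma B^TM$. Hence $G=P^T\Gamma^{-1}P+A^TA$ is positive definite, and $B^TG(I+C)=B^TM=-B^TU$. So $-U=G(I+C)+A^TR$ for some matrix $R$. Substitution in (2.4) gives

$$(x-x^*)^TG(I+C)e+(\lambda-\lambda^*)^Tr\ \ge\ \|r\|^2+e^TG(I+C)e-r^TRe.$$

For $\Phi=\frac12\|x-x^*\|_G^2+\frac1{2\tau}\|\lambda-\lambda^*\|^2$, expanding the squares and applying Young's inequality yields

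$$\Phi^+-\Phi\le\alpha\big(-\tfrac14\|r\|^2+c_1\|e\|_D^2\big).\tag{3.5}$$

*Second estimate.* Let $\mathcal L(y,\lambda)=\theta(y)-\lambda^T(Ay-b)+\frac12\|Ay-b\|^2$. For the analysis only, choose $y^0\in\operatorname{dom}\theta$ and define $y^+=(1-\alpha)y+\alpha\tilde x$ and $z=x-y$. Then $z^+=z-\alpha(z+Ce)$.

By (2.3), $-Ue$ is a subgradient of $\mathcal L(\cdot,\lambda)$ at $\tilde x$. Using $y-\tilde x=e-z$ and $U+U^T=A^TA-D$, we obtain

$$\mathcal L(y,\lambda)-\mathcal L(\tilde x,\lambda)\ge-(e-z)^TUe+\tfrac12\|A(e-z)\|^2\ge\tfrac12\|e\|_D^2-z^TMe.$$

Put $\Psi=\mathcal L(y,\lambda)-\theta(x^*)+\frac12\|z\|_W^2$. Convexity of $\mathcal L(\cdot,\lambda)$ gives

$$\frac{\Psi^+-\Psi}\alpha\le-\tfrac12\|e\|_D^2-\|z\|_W^2+z^T(M-WC)e+\tfrac\alpha2\|z+Ce\|_W^2+\tau r^T(Ay^+-b).$$

The third term is at most $\frac14\|z\|_W^2+\frac18\|e\|_D^2$, and so is the fourth. Since $Ay^+-b=r+(1-\alpha)A(e-z)$, it follows that

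$$\frac{\Psi^+-\Psi}\alpha\le-\tfrac14\|e\|_D^2-\tfrac12\|z\|_W^2+\tau c_2\big(\|r\|^2+\|e\|_D^2+\|z\|_W^2\big).\tag{3.6}$$

*Convergence.* Take $c=8(c_1+1)$ and $\tau\le\min\{1/(2c),\,1/(8cc_2)\}$. By (3.5) and (3.6), $\Phi+c\Psi$ decreases at each step by at least $\alpha(\frac18\|r\|^2+\|e\|_D^2)$. The KKT conditions give $\Psi\ge-\frac12\|\lambda-\lambda^*\|^2$, so $\Phi+c\Psi\ge\frac12\Phi$.

Thus $w^k$ is bounded and $e^k,r^k\to0$. By (2.3), every cluster point is a KKT point. The sequence $\Phi+c\Psi$ converges for each KKT point, and $\Psi$ does not depend on which KKT point is used. For two cluster points, the difference of their functions $\Phi$ therefore converges along $w^k$. Evaluating its limit at each of the two points shows that they coincide. □

## 4 Discussions

### 4.1 The nondegeneracy condition

**Proposition 4.1.**

(a) *Fix $m\ge3$ and sizes with $l\ge4m+6$, $n\ge l+2$ and $2\le n_i\le l$. Almost every $A$ is nondegenerate and has $g>0$ for $H=\beta I$.*

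(b) *Suppose that $\sum_{i\in\mathcal I}\mathcal R_i$ and $\sum_{i\notin\mathcal I}\mathcal R_i$ intersect nontrivially for every proper nonempty set $\mathcal I$ of blocks. Then the matrix with blocks $A_i\otimes I_d$ is nondegenerate for $d\ge4m+6$.*

**Proof.** (a) Choose injective $\Xi_i\in\mathbb R^{n_i\times2}$. Prescribe $2m-2$ independent columns for the matrices $A_i\Xi_i$, $i<m$, and set $A_m\Xi_m=-\sum_{i<m}A_i\Xi_i$. Since $n\ge l+2$, this prescription extends to a matrix $A$ of full row rank.

For $H=I$, the off-diagonal entry of $\Xi^T(M-M^T)\Xi$ is a nonzero polynomial in the prescribed columns. We may therefore choose them so that this entry is nonzero.

For general $A$, replace $\Xi$ by $(I-A^T(AA^T)^{-1}A)\Xi$. Each desired property is then the nonvanishing of a rational function of $A$ that is not identically zero.

(b) Suppose $\sum_ic_iA_i\xi_i=0$ for all $\xi\in N$. Then $\operatorname{diag}(c_iI)$ preserves $N$. So does the coordinate projector onto any level set $\mathcal I$ of $c$, being a polynomial in this matrix. The hypothesis forces $c$ to be constant.

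By counting dimensions, $m-1$ suitably chosen vectors of $N$ already force $c$ to be constant. Placing them in $m-1$ different copies gives a regular column. Another $m-1$ copies give the second column. □

If the hypothesis in (b) fails, (1.1) splits into independent problems. Thus, after splitting, Theorem 3.3 applies to every constraint pattern whose variables are replicated in sufficiently high dimension.

For three blocks, generic ranges satisfy $\dim V=\max\{0,n-2l\}$. So for almost every $A$ with the sizes in (a), the least rank over all penalty matrices is $\max\{0,n-2l\}$. In particular, when $n\le2l$, every scalar penalty fails on some strongly convex quadratic problem, whereas (2.1) succeeds on all problems.

For the unmodified three-block method, nondegeneracy can be dropped when $\dim V\ge2$. Indeed, [11, Theorem 2.1] gives a problem with $A_i=I_2$ and $H=I_2$ that has a non-KKT periodic orbit. This example embeds in any plane of $V$, by choosing an $H$-orthonormal basis and confining each $A_ix_i$ to the plane. Only degenerate matrices with $\dim V=1$ remain undecided here.

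### 4.2 A single order

For $m\ge4$, individual orders can converge although $V\ne\{0\}$. An example with four scalar blocks is

$$A=\begin{pmatrix}1&0&1&1\\0&1&1&-1\end{pmatrix},\qquad H=I.$$

Here $V=\mathbb R^2$, but in the displayed order the iteration is two-block ADMM. There is nevertheless a limit that applies to all orders.

**Proposition 4.2.** *For every $H$ and every order, $2g\ge n-2l$. Hence, if $A$ is nondegenerate and $n>2l$, no choice of penalty matrix and order admits a correction of rank zero.*

**Proof.** For $\xi\in N$, the $i$-th block of $(M-M^T)\xi$ is $A_i^TH(A_i\xi_i+2\sum_{j<i}A_j\xi_j)$. Induction on $i$ shows that $M-M^T$ is injective on $N$. It maps the radical of the skew form on $N$ into $\operatorname{range}A^T$. That radical therefore has dimension at most $l$, while $\dim N=n-l$. The second claim follows from Theorem 3.2. □

For a fixed order and nondegenerate $A$, Theorem 3.5 shows that some $H$ admits a correction of rank zero exactly when the linear equations $B^T(M-M^T)B=0$ have a solution $H\succ0$. For $m\ge4$ we do not determine when unit steps can also be kept in that single order.

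### 4.3 Limitations

The matrices (2.1) and (3.1) are generally dense, and they may destroy closed-form solutions of the subproblems. The convergence proofs allow any positive definite $H=\sum_{i<j}F_{ij}F_{ij}^T$ as in (2.5), which leaves some room to preserve structure. The steps in Theorem 3.5 may be small, so minimal rank does not imply fast convergence. The lower bounds concern a fixed matrix $\mathcal K$. They do not cover corrections with memory or parameters in $\mathcal K$ tuned to the objective.

## 5 Conclusions

For nondegenerate constraints, a penalty matrix can replace the correction step in every order precisely when the constraints can be rewritten as equations that each involve at most two blocks. Otherwise, every penalty matrix fails in at least a quarter of the orders. The explanation proposed in [5] holds in a quantitative form: the asymmetry of $M$ on the feasible directions determines the least rank of a convergent linear correction. For three blocks, a suitable penalty matrix removes all of this asymmetry except the part carried by the common range.
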